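\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,bbold,braket}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\id}{\mathbb{1}}
\newcommand{\tp}{\mathsf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}
\title{Tenfold Way for Typical Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a finite on-site symmetry, the entanglement spectrum of a random symmetric state is known to split into Laguerre orthogonal, unitary, and symplectic blocks. We determine this spectrum, in finite dimensions, for every group of unitary or antiunitary symmetries that map product states to product states. Such symmetries may exchange the two subsystems, and the threefold way then becomes a tenfold way. The spectrum is a direct sum of independent blocks from the ten Altland-Zirnbauer classes, all ten classes occur, and three character integrals select the class of each block. The same decomposition holds for fermions of definite parity and for anyon chains of trivial total charge. We also treat symmetries that move the cut, such as translations. For an equal bipartition, and a finite group that acts freely on sites apart from on-site elements whose unitary members are traceless on each side, the joint moments of polynomial spectral statistics follow the tenfold way of the subgroup that respects the cut. The error is polynomial in the group order and exponentially small in the displacement of the cut. On a translation-invariant ring, where this displacement stays bounded, we prove a central limit theorem with an explicit correction.
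\end{abstract}
\maketitle

\emph{Introduction.---}
Random states are the usual reference for the entanglement of complex quantum systems. Without symmetry, their reduced density matrices follow the Laguerre unitary ensemble (LUE), which underlies the Page curve \cite{Page,ZS}. Yagi, Mochizuki, and Gong \cite{YMG} found how on-site symmetry changes this picture. They considered a finite group, possibly in semidirect product with time reversal symmetry (TRS) and possibly fractionalized. The entanglement spectrum then splits into independent blocks of the LUE and of the Laguerre orthogonal and symplectic ensembles (LOE and LSE), in parallel with Dyson's threefold way \cite{Dyson}. They asked what happens for continuous and generalized symmetries, and whether fermions bring further ensembles.

Parts of the answer are known. LUE blocks describe unitary Lie group symmetries \cite{BD,BDK} and anyon chains \cite{YHH}. The single-particle entanglement of free fermions has a tenfold classification \cite{LKK}, but Gaussian states form a different ensemble from the one studied here. Less is known about spatial symmetries. Inversion can force a twofold degeneracy of the entanglement spectrum \cite{PTBO}, and the entropy of random translation-invariant states concentrates \cite{NM}. Recently, Carrera and Misguich \cite{CM} observed numerically that gap-ratio statistics change when a lattice symmetry exchanges the subsystems, and related this to a constraint on the coefficient matrix.

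In this Letter, we solve the problem for all symmetries that preserve the set of product states of a finite-dimensional bipartite system. The building blocks are exactly the ten Altland-Zirnbauer classes \cite{AZ}, and the theorem of Ref.~\cite{YMG} is the first three rows of Table~\ref{tbl}. We then extend the result to superselection rules. It follows that internal symmetries of fermions produce no ensemble beyond the three known ones. Finally, for equal bipartitions and a class of lattice symmetries that includes translations, we show how far the classification survives when the symmetry moves the cut. The algebra behind the first result is that of the tenfold way for Hamiltonians \cite{HHZ,FM}, and our indicators adapt the Wigner and orthogonality tests of band theory \cite{SSG}. All proofs are in the Supplemental Materials.

\emph{Entanglement spectrum and RMT.---}
Let $\mathcal H_a$ and $\mathcal H_b$ be finite dimensional. We identify $\ket\Psi\in\mathcal H_a\otimes\mathcal H_b$ with its coefficient matrix $W$, so that $\rho_a=WW^\dag/\Tr WW^\dag$. A \emph{standard Gaussian} in a real vector space of matrices has density proportional to $e^{-\Tr WW^\dag/2}$. After normalization it is uniform on the unit sphere of that space.

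Table~\ref{tbl} lists ten spaces of $m\times n$ complex matrices $X$. We use the following facts from random matrix theory (RMT) \cite{AZ,Forrester,Kieburg}. For a standard Gaussian $X$, the matrix $XX^\dag$ almost surely has $\ell=\lfloor\min(m,n)/\kappa\rfloor$ distinct nonzero eigenvalues, each $\kappa$-fold degenerate. Their joint density is proportional to $f(\lambda)e^{-\kappa\sum_i\lambda_i/2}$. In the first seven rows,
\begin{equation}
f(\lambda)=\prod_{i=1}^{\ell}\lambda_i^{\nu}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\label{f1}
\end{equation}
In the last three rows, the $\lambda_i$ are the squared eigenvalues of a Gaussian unitary, orthogonal, or symplectic matrix, so that
\begin{equation}
f(\lambda)=\prod_{i=1}^{\ell}\lambda_i^{-1/2}\sum_{s\in\{\pm\}^\ell}\prod_{i<j}\left|s_i\sqrt{\lambda_i}-s_j\sqrt{\lambda_j}\right|^\beta .
\label{f2}
\end{equation}

\begin{table*}
\caption{The ten classes of entanglement blocks. Here $J=\id\otimes i\sigma_y$ has the appropriate even size. In the last seven rows $m=n$, and $\epsilon\in\{0,1\}$ is the parity of $n$. The label D includes the odd case, often called B.}
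\label{tbl}
\begin{tabular}{c|l|l|c|c|c}
$(\iota^T,\iota^R,\iota^S)$ & Constraint on $X$ & Class & $\kappa$ & $\beta$ & $\nu$\\ \hline\hline
$(0,0,0)$ & none & AIII (LUE) & 1 & 2 & $|m-n|$\\
$(+,0,0)$ & $X=\overline X$ & BDI (LOE) & 1 & 1 & $(|m-n|-1)/2$\\
$(-,0,0)$ & $X=J\overline XJ^{-1}$ & CII (LSE) & 2 & 4 & $|m-n|+1$\\ \hline
$(0,+,0)$ & $X=X^\tp$ & CI & 1 & 1 & $0$\\
$(0,-,0)$ & $X=-X^\tp$ & DIII & 2 & 4 & $2\epsilon$\\
$(+,-,1)$ & $X=\overline X=-X^\tp$ & D & 2 & 2 & $\epsilon-1/2$\\
$(-,+,1)$ & $X=J\overline XJ^{-1}=X^\tp$ & C & 2 & 2 & $1/2$\\ \hline
$(0,0,1)$ & $X=X^\dag$ & A & 1 & 2 & Eq.~(\ref{f2})\\
$(+,+,1)$ & $X=\overline X=X^\tp$ & AI & 1 & 1 & Eq.~(\ref{f2})\\
$(-,-,1)$ & $X=J\overline XJ^{-1}=-X^\tp$ & AII & 2 & 4 & Eq.~(\ref{f2})
\end{tabular}
\end{table*}

\emph{Symmetries of a cut.---}
A linear map of matrices that preserves rank one has the form $W\mapsto AWB$ or $W\mapsto AW^\tp B$ \cite{MM}. If the map is unitary, $A$ and $B$ can be taken unitary. Hence a unitary or antiunitary operator that maps product states to product states has one of four types:
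\begin{equation}
\begin{aligned}
E&:\ W\mapsto uWv^\tp, & T&:\ W\mapsto u\overline Wv^\tp,\\
R&:\ W\mapsto vW^\tp u^\tp, & S&:\ W\mapsto vW^\dag u^\tp,
\end{aligned}
\label{types}
\end{equation}
with unitary $u$ and $v$. Type $E$ contains unitary on-site symmetries and type $T$ contains TRS. Type $R$ contains reflections that exchange $a$ and $b$, and type $S$ contains their products with TRS. The types multiply as $\mathbb Z_2\times\mathbb Z_2$.

The pair $(u,v)$ is fixed only up to opposite phases, which is the origin of symmetry fractionalization. We keep track of it by regarding a symmetry as a unitary or antiunitary operator $g$ on $\mathcal H_a\oplus\mathcal H_b$ that preserves or exchanges the two summands. It acts on the composite system by $\mathbf D(g)(x\otimes y)=gx\otimes gy$ or $gy\otimes gx$, respectively. Every group of operators of the form (\ref{types}) is the image under $\mathbf D$ of a group of such $g$. Projective representations become ordinary representations of this larger group. A one-dimensional charge, such as a reflection parity, can be absorbed into $u$.

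\emph{General setup.---}
Let $G$ be any group of these operators, and let
\begin{equation}
V=\{\ket\Psi:\ \mathbf D(g)\ket\Psi=\ket\Psi\ \text{for all }g\in G\}.
\end{equation}
This is a real vector space, which we assume to be nonzero. Taking the closure of $G$ does not change $V$, so we may take $G$ compact. Let $G_0$ be the subgroup of type $E$, with normalized Haar measure $dh$. The quotient $Q=G/G_0$ is the group of types that occur.

Let $\mathcal D^\alpha$ be an irreducible representation (irrep) of $G_0$, with dimension $d_\alpha$ and character $\chi_\alpha$. Write $m_\alpha$ for its multiplicity in $\mathcal H_a$, and $n_\alpha$ for the multiplicity of its complex conjugate in $\mathcal H_b$. Choose $t,r,s\in G$ of types $T,R,S$, and define
\begin{equation}
\begin{aligned}
\iota^T_\alpha&=\int_{G_0}\chi_\alpha\big((th)^2\big)\,dh,\\
\iota^R_\alpha&=\int_{G_0}\chi_\alpha\big((rh)^2\big)\,dh,\\
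\iota^S_\alpha&=\int_{G_0}\overline{\chi_\alpha(h)}\,\chi_\alpha(s^{-1}hs)\,dh .
\end{aligned}
\label{ind}
\end{equation}
An indicator is set to zero if its type is absent from $G$.

The group $Q$ acts on the irreps by $\mathcal D^{g\alpha}(h)=\mathcal D^\alpha(g^{-1}hg)$, followed by complex conjugation for types $T$ and $R$. We write $Q_\alpha$ for the stabilizer of $\alpha$, and $o_\alpha=|Q|/|Q_\alpha|\in\{1,2,4\}$ for the size of its orbit $[\alpha]$. Only irreps with $m_\alpha+n_\alpha>0$ are considered.

\emph{Universal decomposition into the tenfold way.---}
Let $X^{(E)},X^{(T)},X^{(R)},X^{(S)}$ denote $X,\overline X,X^\tp,X^\dag$.

\begin{theorem}
\label{thm1}
For every $G$ as above, each triple $(\iota^T_\alpha,\iota^R_\alpha,\iota^S_\alpha)$ is one of the ten in Table~\ref{tbl}. There are fixed orthonormal bases of $\mathcal H_a$ and $\mathcal H_b$ in which the standard Gaussian on $V$ is
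\begin{equation}
W=\bigoplus_{[\alpha]}\frac{\id_{d_\alpha}}{\sqrt{o_\alpha d_\alpha}}\otimes\bigoplus_{\tau\in Q/Q_\alpha}X_\alpha^{(\tau)} .
\label{dec}
\end{equation}
The sums run over representatives. The $X_\alpha$ are independent standard Gaussian $m_\alpha\times n_\alpha$ matrices of the classes selected by the indicators. For a uniformly random unit vector in $V$, the nonzero levels $\lambda_{\alpha,i}$ of $\rho_a$ are $\kappa_\alpha o_\alpha d_\alpha$-fold degenerate and have joint density proportional to
\begin{equation}
\delta\Big(1-\sum_{[\alpha]}\kappa_\alpha o_\alpha d_\alpha\sum_i\lambda_{\alpha,i}\Big)\prod_{[\alpha]}f_\alpha(\lambda_\alpha).
\label{jpdf}
\end{equation}
Each of the ten classes occurs, at every admissible size, for some finite $G$.
\end{theorem}

To recover the theorem of Ref.~\cite{YMG}, let $G$ be generated by the projective operators on the two sides and the phases $z\oplus\bar z$. Then $\iota^R_\alpha=\iota^S_\alpha=0$. In the notation of that work, $m_\alpha=d_Ld_\alpha$, $n_\alpha=d_Rd_\alpha$, and $\iota^T_\alpha=\omega(t,t)\iota_\alpha$. Theorem~\ref{thm1} also shows that the threefold way holds for Lie groups, for antiunitary extensions that do not split, and for higher-form symmetries generated by products of on-site operators.

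Subsystem exchange produces statistics of a different kind. Classes D and C have $\beta=2$ with half-integer $\nu$, whereas the LUE has integer $\nu$. Class DIII has $\beta=4$ with even $\nu$, whereas the LSE has odd $\nu$. In classes A, AI, and AII, the density (\ref{f2}) stays positive when two levels meet, so there is no level repulsion even within one block. There are also two coincidences. The levels of CI have the law of an $n\times(n+1)$ LOE, and those of odd D have the law of C.

\emph{Superselection rules.---}
For fermions and anyons, a subsystem is specified by its observables. Let $\mathcal A$ be a unital $*$-algebra on a finite-dimensional Hilbert space $\mathcal H$, with commutant $\mathcal A'$. Then $\mathcal H=\bigoplus_cA_c\otimes B_c$ and $\mathcal A=\bigoplus_c\End(A_c)\otimes\id$. A unit vector with components $\ket{\Psi_c}$ has reduced density matrix $\rho_{\mathcal A}=\bigoplus_c\Tr_{B_c}\ket{\Psi_c}\bra{\Psi_c}$.

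\begin{theorem}
\label{thm2}
Let $\mathcal G$ be any group of unitary or antiunitary operators $U$ on $\mathcal H$ such that $U\mathcal AU^{-1}$ is $\mathcal A$ or $\mathcal A'$. Suppose that its fixed space is nonzero. For a uniformly random unit vector in that space, $\rho_{\mathcal A}$ has the law of $\rho_a$ in Theorem~\ref{thm1}, for an explicit group $G$ acting on $\mathcal H_a=\bigoplus_cA_c$ and $\mathcal H_b=\bigoplus_cB_c$. If every $U$ preserves $\mathcal A$, only LOE, LUE, and LSE blocks occur.
\end{theorem}

For fermions, $\mathcal H$ is a sector of definite total parity and $\mathcal A$ consists of the even operators on $a$. Each side may contain an even or odd number of Majorana modes, and no assumption is made on the square of TRS. Thus internal symmetries give only the threefold way, which answers the question on fermions in Ref.~\cite{YMG}. For an anyon chain with trivial total charge, $\mathcal A$ consists of the charge-conserving operators on $a$. Theorem~\ref{thm2} then adds antiunitary and exchange symmetries to the ensemble of Ref.~\cite{YHH}.

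\emph{Symmetries that move the cut.---}
A translation usually maps $a$ to neither $a$ nor $b$, so Theorem~\ref{thm1} does not apply to it. Consider $N$ sites of dimension $q\ge2$, with $|a|=|b|=N/2$, and put $d=q^{N/2}$. Let $\mathcal G$ be a group of order at most $d/2$. Each element is a permutation of sites times a product of one-site unitaries, possibly times complex conjugation. We assume the following.
\begin{enumerate}
\item[(i)] Each element moves either every site or no site.
\item[(ii)] Each unitary element other than the identity that moves no site has the form $u\otimes v$ across the cut, with $\Tr u=\Tr v=0$.
\end{enumerate}
Condition (ii) holds for the regular representations used in Ref.~\cite{YMG}.

The elements that map $a$ to $a$ or to $b$ form a subgroup $\mathcal G_c$, whose ensemble is given by Theorem~\ref{thm1}. If $\mathcal G\ne\mathcal G_c$, the displacement of the cut is
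\begin{equation}
\Delta=\min_{g\in\mathcal G\setminus\mathcal G_c}\min\big(|ga\,\triangle\,a|,\ |ga\,\triangle\,b|\big),
\end{equation}
where $\triangle$ is the symmetric difference. Define polynomials $p_k$ by $p_k(2+2\cos\theta)=2\cos k\theta$, and set
\begin{equation}
Y_k=\Tr p_k(d\rho_a),\qquad k\ge2 .
\end{equation}
The trace of any polynomial in $\rho_a$ is an affine combination of the $Y_k$. Let $\mathbb E_{\mathcal G}$ denote the average over unit vectors fixed by $\mathcal G$.

\begin{theorem}
\label{thm3}
(a) Under the assumptions above, for $k_1,\dots,k_l\ge2$ with sum $n$,
\begin{equation}
\Big|\mathbb E_{\mathcal G}\prod_iY_{k_i}-\mathbb E_{\mathcal G_c}\prod_iY_{k_i}\Big|\le C_n|\mathcal G|^{n+1}q^{-\Delta/6},
\label{comp}
\end{equation}
where $C_n$ depends only on $n$.

(b) Take a uniformly random state of momentum $p$ on a ring, with $a$ an interval of length $N/2$. Let $N\to\infty$ with $q$ and $\sigma=e^{ipN/2}=\pm1$ fixed. The $Y_k$ converge in joint moments to independent Gaussian variables. The limiting mean is $\sigma$ for odd $k$ and $0$ for even $k$, and
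\begin{equation}
\operatorname{Var}Y_k\to2k\coth\big[(k-1)\ln q\big].
\label{ring}
\end{equation}
The ensemble of $\mathcal G_c$, which is CI for $\sigma=1$ and DIII for $\sigma=-1$, has the same limiting means but variances $2k$.
\end{theorem}

The error in (a) vanishes when $\Delta\ln q$ grows faster than $\ln|\mathcal G|$. In (b) we have $\Delta=2$, and the two ensembles differ in the limit. Some condition on the displacement is therefore necessary.

\emph{Examples.---}
Consider the $SU(2)$ singlets of $2L$ spins $1/2$, with parity $P=\pm1$ under the reflection that exchanges the two halves. There is one block for each spin $j$ of a half, with $d_j=2j+1$ and $o_j=1$. The indicator is $\iota^R_j=P(-1)^L$. The blocks are CI if $P=(-1)^L$ and DIII otherwise. Imposing TRS gives $\iota^T_j=1$ and turns them into AI and D, respectively. One parity sector thus shows no level repulsion, while the other shows $\beta=2$ repulsion despite TRS. Without the reflection, all these blocks would be LOE.

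Next take two dots of $M$ Majorana modes each. Let the reflection act by $\gamma^a_j\mapsto\gamma^b_j\mapsto-\gamma^a_j$, and let TRS fix $\gamma^a_j$ and reverse $\gamma^b_j$. In the symmetry sector specified in the Supplemental Materials, the spectrum is a single block, up to degeneracy. As $M$ runs through $0,1,\dots,7$ modulo 8, its class is
\begin{equation}
\text{BDI, AI, CI, C, CII, AII, DIII, D}.
\label{clock}
\end{equation}
The same Clifford periodicity governs Majorana chains \cite{FK} and the supercharges of Sachdev-Ye-Kitaev models \cite{KW}.

Finally, cut an $L\times L$ torus of qubits, with even $L\ge4$, into two equal cylinders by fixing a range of $x$. Take states of momentum $(p_x,0)$. The group $\mathcal G_c$ consists of the translations by $0$ or $L/2$ along $x$ and by any amount along $y$. In its ensemble, the blocks with subsystem momentum $0$ or $\pi$ along $y$ are CI or DIII, according to the sign $e^{ip_xL/2}$. The others are doubly degenerate LUE blocks. Here $\Delta=2L$, so Eq.~(\ref{comp}) holds with error $C_nL^{2n+2}2^{-L/3}$.

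\emph{Summary and outlook.---}
We classified the entanglement spectra of random states for all symmetries that respect a finite-dimensional bipartition, with or without superselection rules. Three ensembles suffice when each side is preserved, and ten are needed when the sides can be exchanged.

For symmetries that move the cut, our result is more limited. It concerns polynomial statistics of fixed degree, and it excludes rotations and reflections that fix some sites. The correction in Eq.~(\ref{ring}) decays with $k$, which suggests that nearest-neighbor level spacings follow Table~\ref{tbl} even on a ring. We have not proved this. Pure states in higher-dimensional irreps of the global symmetry also remain to be classified.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

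We first rewrite a symmetric state as a symmetric Hermitian matrix and classify the irreps. We then prove the three theorems and work out the examples.

\section{Definitions}

Let $K$ be complex conjugation in fixed bases. Elements of types $E,T,R,S$ have the respective forms
\begin{equation}
g=\begin{pmatrix}u&0\\0&v\end{pmatrix},\quad
\begin{pmatrix}u&0\\0&v\end{pmatrix}K,\quad
\begin{pmatrix}0&v\\u&0\end{pmatrix},\quad
\begin{pmatrix}0&v\\u&0\end{pmatrix}K,
\end{equation}
and $\mathbf D(g)$ acts by Eq.~(\ref{types}). Put $C=\id\oplus K$ and $\check g=CgC$. The map $g\mapsto\check g$ is a homomorphism, and
\begin{equation}
\check g=\begin{pmatrix}u&0\\0&\bar v\end{pmatrix},\quad
\begin{pmatrix}u&0\\0&\bar v\end{pmatrix}K,\quad
\begin{pmatrix}0&v\\\bar u&0\end{pmatrix}K,\quad
\begin{pmatrix}0&v\\\bar u&0\end{pmatrix}.
\end{equation}
Thus $\check g$ is antiunitary for $T$ and $R$, and unitary for $E$ and $S$. Define
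\begin{equation}
H_W=\begin{pmatrix}0&W\\W^\dag&0\end{pmatrix}.
\end{equation}
Multiplying out the four cases gives $\check gH_W\check g^{-1}=H_{\mathbf D(g)W}$. Hence $W\in V$ if and only if $H_W$ commutes with every $\check g$.

Decompose the space on which $\check g$ acts into $G_0$-isotypic components,
\begin{equation}
\bigoplus_\alpha\mathcal K_\alpha,\qquad
\mathcal K_\alpha=\mathbb C^{d_\alpha}\otimes(\mathbb C^{m_\alpha}\oplus\mathbb C^{n_\alpha}),\qquad
\check h|_{\mathcal K_\alpha}=\mathcal D^\alpha(h)\otimes\id .
\end{equation}
The two summands of $\mathcal K_\alpha$ lie in $a$ and in $b$. The identity $\check h\check g=\check g\,(g^{-1}hg)^\vee$ shows that $\check g\mathcal K_\alpha=\mathcal K_{g\alpha}$.

\section{Classification of irreps}

\begin{lemma}
\label{lem1}
An indicator of $\alpha$ is nonzero if and only if its type belongs to $Q_\alpha$. If $g\alpha=\alpha$, then $\check g|_{\mathcal K_\alpha}=j_g\otimes y_g$, where both factors are unitary or both are antiunitary. The nonzero indicators satisfy $\iota^S_\alpha=1$, $y_t^2=\iota^T_\alpha=\pm1$, and $y_r^2=\iota^R_\alpha=\pm1$.
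\end{lemma}

\begin{proof}
Suppose $g\alpha=\alpha$. By definition of the action, there is an operator $j_g$, unitary or antiunitary as $\check g$ is, with $j_g\mathcal D^\alpha(h)j_g^{-1}=\mathcal D^\alpha(ghg^{-1})$. Schur's lemma then gives the factorization.

The statement on $\iota^S_\alpha$ is the orthogonality of characters. Let $g$ have type $T$ or $R$. Its indicator is
\begin{equation}
\iota=\int_{G_0}\Tr\big[\mathcal D^\alpha(ghg^{-1})\,\mathcal D^\alpha(g^2)\,\mathcal D^\alpha(h)\big]\,dh .
\end{equation}
As a function of $h$, the first factor is the complex conjugate of the irrep $g^{-1}\alpha$. Schur orthogonality gives $\iota=0$ if $g\alpha\ne\alpha$.

If $g\alpha=\alpha$, then $j_g^2\otimes y_g^2=\mathcal D^\alpha(g^2)\otimes\id$. So $y_g^2$ is a phase $\varepsilon$. It commutes with the antiunitary $y_g$, hence $\varepsilon=\pm1$ and $\mathcal D^\alpha(g^2)=\varepsilon j_g^2$. Write $j_g=wK$. Schur orthogonality in the form $\int\overline{\mathcal D^\alpha(h)}A\mathcal D^\alpha(h)\,dh=A^\tp/d_\alpha$ yields
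\begin{equation}
\iota=\varepsilon\int\Tr\big[w\overline{\mathcal D^\alpha(h)}\,\bar w\,\mathcal D^\alpha(h)\big]dh
=\frac{\varepsilon}{d_\alpha}\Tr ww^\dag=\varepsilon .\qedhere
\end{equation}
\end{proof}

The stabilizer $Q_\alpha$ is one of the five subgroups of $\mathbb Z_2\times\mathbb Z_2$. The trivial subgroup and $\{E,S\}$ each allow one triple of indicators. The subgroups $\{E,T\}$ and $\{E,R\}$ each allow two, and the full group allows four. These are the ten triples of Table~\ref{tbl}.

\section{Detailed proof of Theorem \ref{thm1}}

\subsection{Partial diagonalization}

By Schur's lemma, $H_W$ commutes with $\check G_0$ exactly when $H_W=\bigoplus_\alpha\id_{d_\alpha}\otimes H_{W_\alpha}$, with arbitrary $m_\alpha\times n_\alpha$ matrices $W_\alpha$. Commutation with the rest of $G$ means
\begin{equation}
H_W|_{\mathcal K_{g\alpha}}=\check g\,H_W|_{\mathcal K_\alpha}\,\check g^{-1}.
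\label{transport}
\end{equation}
Fix one $\alpha$ in each orbit. For $g\alpha=\alpha$, Eq.~(\ref{transport}) reads
\begin{equation}
y_gH_{W_\alpha}y_g^{-1}=H_{W_\alpha}.
\label{stab}
\end{equation}
Conversely, given a solution of Eq.~(\ref{stab}), Eq.~(\ref{transport}) defines the other blocks of the orbit. The definition is consistent, because two choices of $g$ differ by an element that fixes $\alpha$. Different orbits do not constrain each other.

For each coset in $Q/Q_\alpha$, choose a representative $g$, and transport the basis of $\mathcal K_\alpha$ to $\mathcal K_{g\alpha}$ by $\check g$. This conjugates the matrix elements of $H_W$ for types $T$ and $R$. It exchanges the two summands for types $R$ and $S$. The corresponding block of $W$ is therefore $\id_{d_\alpha}\otimes W_\alpha^{(\tau)}$, where $\tau$ is the type of $g$. Setting $X_\alpha=\sqrt{o_\alpha d_\alpha}\,W_\alpha$ gives Eq.~(\ref{dec}), together with
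\begin{equation}
\Tr WW^\dag=\sum_{[\alpha]}\Tr X_\alpha X_\alpha^\dag .
\end{equation}
So $V$ is isometric to the orthogonal sum of the solution spaces of Eq.~(\ref{stab}). The $X_\alpha$ are consequently independent standard Gaussians in those spaces.

\subsection{Identification of the statistics}

We now solve Eq.~(\ref{stab}), omitting the label $\alpha$. It suffices to impose it for generators of $Q_\alpha$. Multiplying $y_g$ by a phase changes neither this equation nor, for antiunitary $y_g$, its square. If $Q_\alpha$ is trivial, there is no constraint.

\emph{Case $Q_\alpha=\{E,T\}$.} The antiunitary $y_t$ preserves both summands. On each it has the normal form $K$ if $\iota^T=1$, and $JK$ if $\iota^T=-1$. The constraint is $X=\overline X$ or $X=J\overline XJ^{-1}$.

\emph{Case $Q_\alpha=\{E,R\}$.} The antiunitary $y_r$ exchanges the summands, so $m=n$. Choose an orthonormal basis $e_i$ of the first summand, and use $y_re_i$ for the second. Then
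\begin{equation}
y_r=\begin{pmatrix}0&\iota^R\id\\\id&0\end{pmatrix}K,
\label{yr}
\end{equation}
and the constraint is $X=\iota^RX^\tp$.

\emph{Case $Q_\alpha=\{E,S\}$.} Since $s^2\in G_0$, the square of the unitary $y_s$ is a phase. Rescale it so that $y_s^2=1$. In the basis $e_i,y_se_i$, it exchanges the two summands by the identity matrix. The constraint is $X=X^\dag$.

\emph{Case $Q_\alpha=\{E,T,R,S\}$.} Since $trt^{-1}r^{-1}\in G_0$, we have $y_ty_r=e^{i\phi}y_ry_t$ for some $\phi$. Replacing $y_r$ by $e^{i\phi/2}y_r$ makes the two antiunitaries commute. Choose $e_i$ so that $y_t$ is $K$ or $JK$ on the first summand, and use $y_re_i$ for the second. Because $J$ is real and the operators commute, $y_t$ has the same form on the second summand. Equation~(\ref{yr}) also holds. The constraints of the first two cases thus apply together.

This gives every constraint in Table~\ref{tbl}. To recognize classes C and AII, suppose $X=J\overline XJ^{-1}=\iota^RX^\tp$. Then $XJ$ is a quaternion matrix with the same singular values as $X$, and
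\begin{equation}
(XJ)^\dag=\iota^RJ^{-1}\overline X=\iota^RJ^{-2}XJ=-\iota^RXJ .
\end{equation}
It is anti-Hermitian for $\iota^R=1$ and Hermitian for $\iota^R=-1$, as required.

All $X^{(\tau)}$ have the same nonzero singular values. By Eq.~(\ref{dec}) and the homogeneity of $f_\alpha$, the nonzero levels of $WW^\dag$ have density proportional to
\begin{equation}
e^{-\Lambda/2}\prod_{[\alpha]}f_\alpha(\lambda_\alpha),\qquad
\Lambda=\sum_{[\alpha]}\kappa_\alpha o_\alpha d_\alpha\sum_i\lambda_{\alpha,i}=\Tr WW^\dag .
\end{equation}
The product is homogeneous. Dividing the levels by $\Lambda$ and integrating over $\Lambda$ gives Eq.~(\ref{jpdf}).

To realize a given row, take $\mathcal H_a=\mathbb C^m$ and $\mathcal H_b=\mathbb C^n$. Let $G$ be generated by the operators $Cy_gC$, with $y_g$ in the normal forms above. Then $G_0\subseteq\{\pm\id\}$, the group $G$ is finite, and $V$ is exactly the matrix space of that row. This completes the proof. \qed

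\section{Detailed proof of Theorem \ref{thm2}}

Embed $\mathcal H=\bigoplus_cA_c\otimes B_c$ in $\mathcal H_a\otimes\mathcal H_b$. It is the fixed space of the torus that acts by $z_c$ on $A_c$ and by $\bar z_c$ on $B_c$. Under this embedding, $\rho_a=\rho_{\mathcal A}$.

Each $U\in\mathcal G$ preserves the center $\mathcal A\cap\mathcal A'$, so it permutes the sectors, $c\mapsto c'$. Suppose first that $U$ preserves $\mathcal A$, and hence $\mathcal A'$. Conjugation by $U$ gives linear or antilinear $*$-isomorphisms $\End(A_c)\to\End(A_{c'})$ and $\End(B_c)\to\End(B_{c'})$. These are implemented by unitary or antiunitary maps $u_c$ and $v_c$. The operator $(u_c\otimes v_c)^{-1}U$ is linear and commutes with $\End(A_c)\otimes\End(B_c)$. It is therefore a phase, which we absorb into $u_c$.

If $U$ exchanges $\mathcal A$ and $\mathcal A'$, the same argument gives maps $u_c:A_c\to B_{c'}$ and $v_c:B_c\to A_{c'}$, with $U(x\otimes y)=v_cy\otimes u_cx$. In both cases these maps assemble into an operator $g_U$ on $\mathcal H_a\oplus\mathcal H_b$ with $\mathbf D(g_U)|_{\mathcal H}=U$.

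Let $G$ be generated by the torus and the $g_U$. Its fixed space is the fixed space of $\mathcal G$ in $\mathcal H$, so Theorem~\ref{thm1} applies. If every $U$ preserves $\mathcal A$, we use the first construction throughout. Then $G$ has only types $E$ and $T$, and only the first three rows of Table~\ref{tbl} occur. \qed

\subsection{Fermions and anyons}

To apply the theorem to exchange symmetries, we check that $\mathcal A'$ is the observable algebra of $b$.

For fermions, the operators on a parity sector are spanned by even Majorana monomials $\gamma_I\gamma_{I'}$, with $I\subseteq a$ and $I'\subseteq b$. Averaging over conjugation by the finite group generated by $\gamma_i\gamma_j$, with $i,j\in a$, projects onto $\mathcal A'$. A monomial can survive only if $|I\cap\{i,j\}|$ is even for all $i\ne j$ in $a$. This means $I=\emptyset$ or $I=a$. In the first case the monomial is an even operator on $b$. In the second it becomes one after multiplication by the total parity, which is a scalar on $\mathcal H$. Conversely, even operators on $b$ commute with $\mathcal A$.

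For anyons, let $x_a$ and $x_b$ be the objects of a unitary fusion category that describe the two parts of the chain. The space of trivial total charge is
\begin{equation}
\Hom(1,x_a\otimes x_b)\cong\bigoplus_c\Hom(c,x_a)\otimes\Hom(\bar c,x_b),
\end{equation}
where $c$ runs over simple objects. The algebras $\End(x_a)$ and $\End(x_b)$ act as the direct sums of the full matrix algebras on the respective factors. They are therefore mutual commutants. The density matrix defined with the quantum trace is obtained by dividing block $c$ by the quantum dimension of $c$.

\section{Detailed proof of Theorem \ref{thm3}}

The use of Chebyshev polynomials to cancel neighboring contractions is known for Wishart matrices \cite{KMS,FS}. We combine it with a count of index loops at the level of single sites.

\subsection{Diagrams}

Let $\Phi$ be a complex Gaussian vector with $\mathbb E\Phi\Phi^\dag=\id$ and $\mathbb E\Phi\Phi^\tp=0$. Put $\Psi=|\mathcal G|^{-1/2}\sum_{g\in\mathcal G}g\Phi$. The group average is the real orthogonal projection onto the fixed space. So $\Psi$ is an isotropic Gaussian in that space, with variance $|\mathcal G|/2$ per real direction. Writing antiunitary elements as $g=u_gK$, we have
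\begin{equation}
\mathbb E\Psi\Psi^\dag=\sum_{g\ \mathrm{unitary}}g,\qquad
\mathbb E\Psi\Psi^\tp=\sum_{g\ \mathrm{antiunitary}}u_g .
\label{cov}
\end{equation}
Let $W$ be the coefficient matrix of $\Psi$. We first study $Z_k=\Tr p_k(WW^\dag/d)$.

Represent $\Tr(WW^\dag/d)^k$ by a polygon with $2k$ vertices, alternately $W$ and $W^\dag$. Each vertex $v$ has one index for each site $x$. It shares its $a$-indices with one neighbor $v_a$ and its $b$-indices with the other neighbor $v_b$. These neighbors are distinct because $k\ge2$. Write $c(x)\in\{a,b\}$ for the side containing $x$.

By Wick's theorem and Eq.~(\ref{cov}), the expectation of a product of traces of total degree $n$ is a sum over \emph{diagrams}. A diagram is a perfect matching $\mu$ of the $2n$ vertices, with a label $g\in\mathcal G$ on each matched pair. There are at most $(2n-1)!!\,|\mathcal G|^n$ diagrams.

A matched pair $\{v,w\}$ with label $g$ consists of $N$ \emph{links}, joining $(w,y)$ to $(v,gy)$. The links and the shared indices form closed loops. The length $|\mathcal L|$ of a loop is its number of links. Each loop contributes the trace of a product of $q\times q$ unitaries, which has modulus at most $q$. There are $nN$ links and a prefactor $d^{-n}=q^{-nN/2}$. Hence the value of a diagram has modulus at most
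\begin{equation}
q^{-\eta},\qquad\eta=\sum_{\mathcal L}\Big(\frac{|\mathcal L|}{2}-1\Big).
\label{eta}
\end{equation}

\begin{lemma}
\label{lem2}
The moment $\mathbb E\prod_iZ_{k_i}$ is the sum of the diagrams, on polygons with $2k_i$ vertices, in which no two neighbors are matched with the identity label. Each such diagram with nonzero value has only loops of length at least two. If it contains a label outside $\mathcal G_c$, then $\eta\ge\Delta/6$.
\end{lemma}

\begin{proof}
The matching polynomial of a cycle with $2k$ vertices is a Chebyshev polynomial:
\begin{equation}
p_k(x)=\sum_F(-1)^{|F|}x^{k-|F|},
\end{equation}
where $F$ runs over sets of disjoint pairs of neighbors. Contracting two neighbors with the identity label replaces $WW^\dag/d$ or $W^\dag W/d$ by $\id$. The expectation of the term indexed by $F_1,\dots,F_l$ is thus the sum of the diagrams that contain all these pairs with the identity label. Inclusion-exclusion proves the first claim.

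A loop of length one requires two matched neighbors and a label that fixes a site. Neighbors are of types $W$ and $W^\dag$, so this label is unitary. It is not the identity, and by (i) it moves no site. All sites on one side then form loops of length one. Their product is $\Tr u$ or $\Tr v$ up to a phase, which vanishes by (ii). This proves the second claim.

Call a link \emph{bad} if its loop has length at least three. Such a loop contributes at least $|\mathcal L|/6$ to $\eta$. Therefore
\begin{equation}
\eta\ge\tfrac16\,\#\{\text{bad links}\}.
\label{bad}
\end{equation}
A link from $(w,y)$ to $(v,x)$ lies on a loop of length two only if
\begin{equation}
\mu(v_{c(x)})=w_{c(y)}\quad\text{and that pair also links site }y\text{ to site }x.
\label{good}
\end{equation}
Consider the pairs $(c,c')$ with $\mu(v_c)=w_{c'}$. No two of them share a first or a second entry. They therefore all have $c=c'$, or all have $c\ne c'$. In the first case, the $|ga\triangle a|$ links with $c(x)\ne c(y)$ are bad. In the second, the $|ga\triangle b|$ links with $c(x)=c(y)$ are bad. For $g\notin\mathcal G_c$, both numbers are at least $\Delta$.
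\end{proof}

The diagrams with all labels in $\mathcal G_c$ sum exactly to the moment for $\mathcal G_c$. Lemma~\ref{lem2} thus gives
\begin{equation}
\Big|\mathbb E_{\mathcal G}\prod_iZ_{k_i}-\mathbb E_{\mathcal G_c}\prod_iZ_{k_i}\Big|\le(2n-1)!!\,|\mathcal G|^nq^{-\Delta/6}.
\label{Zcomp}
\end{equation}
Since $\eta\ge0$ for all contributing diagrams, it also gives $\|Z_k\|_e\le C|\mathcal G|^k$ for every even $e$. Here $\|\cdot\|_e$ is the $L^e$ norm, and constants depend only on $k$ and $e$.

\subsection{Normalization}

\begin{lemma}
\label{lem3}
For $k\ge2$ and even $e$, we have $\|Y_k\|_e\le C|\mathcal G|^k$ and $\|Y_k-Z_k\|_e\le C|\mathcal G|^{k+1}/d$.
\end{lemma}

\begin{proof}
Put $\zeta=\|\Psi\|^2/d^2$ and $\delta=|\mathcal G|/d\le1/2$. The variable $\zeta$ is independent of $\rho_a$, and $WW^\dag/d=\zeta d\rho_a$.

A permutation that moves every site has at most $N/2$ cycles. Together with (ii), this gives $|\Tr g|\le d$ for each unitary $g\ne\id$. Equation~(\ref{cov}) then implies $|\mathbb E\zeta-1|\le\delta$. In particular, the fixed space is nonzero. Moreover, $\|\Psi\|^2$ is $|\mathcal G|/2$ times a chi-square variable with at most $3d^2/|\mathcal G|$ degrees of freedom. Hence $\|\zeta-1\|_e\le C\delta$ for every $e$.

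Expand
\begin{equation}
p_k(\zeta x)=\zeta^kp_k(x)+\sum_{j=2}^{k-1}b_j(\zeta)p_j(x)+b_1(\zeta)(x-1)+b_0(\zeta).
\end{equation}
All the polynomials $b_j$ vanish at $\zeta=1$. Put $x=2+2\cos\theta$ and integrate against $\pi^{-1}(1-\cos\theta)\,d\theta$ on $[0,\pi]$. This measure annihilates $x-1$ and every $p_j$ with $j\ge2$. So $b_0(\zeta)$ is the integral of $p_k(\zeta x)$, and
\begin{equation}
b_0'(1)=\frac{2k}{\pi}\int_0^\pi\sin\theta\,\sin k\theta\,d\theta=0 .
\end{equation}
It follows that $\|b_j(\zeta)\|_e\le C\delta$ and $\|b_0(\zeta)\|_e\le C\delta^2$. Since $\Tr(d\rho_a-\id)=0$,
\begin{equation}
Z_k=\zeta^kY_k+\sum_{j=2}^{k-1}b_j(\zeta)Y_j+d\,b_0(\zeta).
\end{equation}
By independence, $\|\zeta^kY_k\|_e=\|\zeta^k\|_e\|Y_k\|_e\ge2^{-k}\|Y_k\|_e$. Also $d\delta^2=|\mathcal G|\delta$. Induction on $k$ gives the first bound. Subtracting $Y_k$ from both sides then gives the second.
\end{proof}

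By H\"older's inequality, replacing the $Z_{k_i}$ by the $Y_{k_i}$ changes a moment by at most $C_n|\mathcal G|^{n+1}/d$. The same holds for $\mathcal G_c$, which satisfies the same assumptions. Since $\Delta\le N/2$, we have $1/d\le q^{-\Delta}$. Equation~(\ref{Zcomp}) now proves part (a).

\subsection{The ring}

Here $\mathcal G$ consists of the translations by $s\in\mathbb Z_N$, multiplied by $e^{-ips}$. The assumptions hold for large $N$. By Lemma~\ref{lem3}, it suffices to treat the $Z_k$.

Diagrams with $\eta\ge N/12$ contribute $O(N^nq^{-N/12})$ in total, even in absolute value. We may discard any of them. By Eq.~(\ref{bad}), every other diagram has fewer than $N/2$ bad links. So each vertex $v$ has a link on a loop of length two on each of its two sides.

Equation~(\ref{good}) then has two consequences. First, $\mu$ sends both neighbors of $v$ to neighbors of $\mu(v)$. Second, the shift of sites from $\mu(v)$ to $v$ is the same for $v$ as for its neighbors. Thus $\mu$ is an automorphism of the union of polygons, and each polygon carries a single shift $s$. All labels are unitary, so $\mu$ exchanges $W$ with $W^\dag$. Each polygon is either paired with another of the same size or mapped to itself. The value of the diagram is the product over these components.

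\emph{Two paired polygons.} Suppose each has $2k$ vertices. There are $k$ matchings that preserve the types $a,b$ of the polygon edges, and $k$ that exchange them. The phases cancel, since $k$ pairs carry $e^{-ips}$ and $k$ carry $e^{ips}$.

Take a matching that preserves the types. A site $y$ with $c(y+s)=c(y)$ gives $k$ loops of length two. Any other site gives a single loop of length $2k$. There are $2|s|$ sites of the second kind, where $|s|$ is the distance from $0$ on the ring. The value is therefore $q^{-2(k-1)|s|}$. For a matching that exchanges the types, replace $s$ by $s+N/2$. The total is
\begin{equation}
2k\sum_{s\in\mathbb Z_N}q^{-2(k-1)|s|}\ \longrightarrow\ 2k\,\frac{1+q^{-2(k-1)}}{1-q^{-2(k-1)}}=2k\coth[(k-1)\ln q].
\label{var}
\end{equation}

\emph{One polygon mapped to itself.} Now $s=-s$, so $s$ is $0$ or $N/2$. An involution of the polygon that exchanges $W$ and $W^\dag$ is a reflection through the midpoints of two edges, or a half-turn with $k$ odd.

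A reflection preserves the edge types. For $s=0$ it matches neighbors with the identity label, which Lemma~\ref{lem2} excludes. For $s=N/2$ all its links are bad. A half-turn with $k$ odd exchanges the edge types. For $s=0$ all its links are bad. For $s=N/2$ all its loops have length two, and its value is $\sigma^k=\sigma$. The total is thus $\sigma$ for odd $k$ and $0$ for even $k$.

Each moment therefore converges to a sum over partitions of the polygons into singletons and pairs of equal size, with the weights just found. These are the moments of independent Gaussian variables with the stated means and variances.

For $\mathcal G_c$, the same calculation applies with $s\in\{0,N/2\}$. The means are unchanged, and Eq.~(\ref{var}) is replaced by $2k$. Its fixed space is given by $W^\tp=\sigma W$, which is class CI or DIII. This proves part (b). \qed

\section{Details of the examples}

\subsection{Spin chain and torus}

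Identify the two halves of the spin chain by the reflection. The element $r(x,y)=(Py,x)$ imposes parity $P$. It commutes with spin rotations and has $r^2=P$. The Frobenius-Schur indicator of spin $j$ is $(-1)^{2j}=(-1)^L$, so $\iota^R_j=P(-1)^L$. TRS acts on each half as $(i\sigma_y)^{\otimes L}K$. It commutes with spin rotations and has $t^2=(-1)^L$, so $\iota^T_j=1$.

On the torus, identify the two cylinders by the translation through $L/2$. Then $r(x,y)=(\sigma y,x)$, with $\sigma=e^{ip_xL/2}$. For subsystem momentum $p$ along the cut,
\begin{equation}
\iota^R_p=\frac\sigma L\sum_{j=0}^{L-1}e^{2ipj}.
\end{equation}
This equals $\sigma$ for $p=0,\pi$ and vanishes otherwise. In the latter case the orbit is $\{p,-p\}$.

\subsection{Majorana dots}

Let $\mathrm{Cl}_M$ be the real Clifford algebra with anticommuting generators $e_j=e_j^\dag$ and $e_j^2=1$. Take the Fock space to be $\mathrm{Cl}_M\otimes\mathbb C$, with the ordered monomials $e_I$ as an orthonormal basis. Define
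\begin{equation}
\Pi e_I=(-1)^{|I|}e_I,\qquad\gamma_j^ax=e_jx,\qquad\gamma_j^bx=i(\Pi x)e_j,\qquad\mathcal Re_I=i^{|I|}e_I .
\end{equation}
The $\gamma$'s satisfy the Majorana relations, and $\Pi$ is the fermion parity. Checking the cases $j\in I$ and $j\notin I$ gives $\mathcal R\gamma^a_j\mathcal R^{-1}=\gamma_j^b$. Also $\mathcal R^2=\Pi$, so $\mathcal R$ is the reflection of the main text. Complex conjugation $K$ in this basis is the TRS.

We take the sector fixed by $K$ and $-i\mathcal R$. It is the real span of the $e_I$ with $|I|\equiv1\pmod4$, that is, the space of odd Hermitian elements $x\in\mathrm{Cl}_M$. For an even observable $O$ on $a$, we have $\langle x,Ox\rangle=\operatorname{tr}(xx^\dag O)$, where $\operatorname{tr}$ is the normalized trace. Hence $\rho_{\mathcal A}$ is proportional to $xx^\dag$.

Let $\omega=e_1\cdots e_M$. It is central for odd $M$ and implements the grading for even $M$. It satisfies $\omega^2=1$ and $\omega^\dag=\omega$ for $M\equiv0,1\pmod4$, and $\omega^2=-1$ and $\omega^\dag=-\omega$ otherwise. The classification of real Clifford algebras \cite{LM} gives the following cases modulo 8.
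\begin{itemize}
\item For $M\equiv0,4$, the algebra is a real or quaternionic matrix algebra. The element $x$ is off-diagonal with respect to $\omega$, with one arbitrary block. This gives BDI and CII.
\item For $M\equiv1,5$, the even subalgebra is a real or quaternionic matrix algebra, and $\omega x$ is an arbitrary Hermitian element of it. This gives AI and AII.
\item For $M\equiv3,7$, the even subalgebra is a quaternionic or real matrix algebra, and $\omega x$ is an arbitrary anti-Hermitian element of it. This gives C and D.
\item For $M\equiv2$, the algebra is a real matrix algebra and $\omega$ is a complex structure. Odd elements are antilinear maps $XK$, which are Hermitian exactly when $X=X^\tp$. This gives CI.
\item For $M\equiv6$, the algebra is a quaternionic matrix algebra, and we may take $\omega=\mathbf i\id$. Odd elements are $X\mathbf j$ with $X$ complex, and $(X\mathbf j)^\dag=-X^\tp\mathbf j$. This gives DIII.
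\end{itemize}
In each case the norm of $x$ is proportional to the Frobenius norm of the resulting matrix. This proves Eq.~(\ref{clock}).

\end{document}
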